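# A Dichotomy for Approximation Schemes on Partly Dense and Dense Instances of Finite-Valued Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partly dense instance is the sum of an arbitrarily weighted instance over a language Λ and an instance over a language Θ whose r-ary constraints have weight at most $n^{-r}$. We classify all pairs of finite languages with nonnegative rational costs on a finite domain. Under a decidable condition, the minimum can be approximated within any additive ε in deterministic polynomial time. Otherwise this is impossible, even with an additional factor 1+ε. The same condition determines which such languages of a single arity have a polynomial time approximation scheme on everywhere dense instances. There are two obstructions, one encoding Max Cut and the other Sparsest Cut. The negative results assume that NP has no randomized subexponential algorithms. The assumption P ≠ NP suffices for the first obstruction and, granted two recent preprints, for the second.

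## 1 Introduction

An instance of the valued constraint satisfaction problem VCSP(Γ) is a weighted sum of cost functions from a language Γ, applied to tuples of variables. The goal is to minimize this sum. Throughout, a *language* is a finite set of functions with nonnegative rational values on a finite domain. The class MIN kCSP is the case of a boolean domain and costs 0 and 1.

Two general methods are known. The first is linear programming. Following the boolean classifications [KSTW01], Thapper and Živný [TZ16] proved that VCSP(Γ) is either solved exactly by its basic linear relaxation or NP-hard. The second is sampling. For every language of arity k, the methods of Arora, Karger and Karpinski [AKK95] and of Frieze and Kannan [FK99] give an additive error $\varepsilon n^k$ when the weights are bounded.

An additive error says little when the minimum is small. Bazgan and Karpinski [BK00] therefore considered dense instances, where every variable occurs $\Omega(n^{k-1})$ times, and announced a polynomial time approximation scheme (PTAS) for all of dense MIN kCSP. That statement is too strong. The later paper [BFK03] gives schemes for MIN kSAT and for linear equations, and notes that other dense problems are hard. Karpinski and Schudy [KS09] gave schemes for all *fragile* constraints, those that cannot remain satisfied when one variable changes. Recent work beyond fragility treats complete instances [ALS25, CFLL26]. We know of no published classification of dense instances with general finite costs.

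In this paper we determine when the two methods can be combined. A *partly dense* instance is a sum $I+Q$. Here $I$ is over Λ and has arbitrary weights, while $Q$ is over Θ and its r-ary constraints have weight at most $n^{-r}$. A minimum cut problem with a weak interaction between all pairs of vertices is an example. This question turns out to govern dense instances as well.

Section 2 defines two decidable properties of a language, being *twisted* and being *frustrated*. A language with either property is *obstructed*. That section also builds one language Γ(Λ,Θ) from a pair of languages. Let (H) be the assumption $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{n^\varepsilon})$.

**Theorem 1** *Let Λ and Θ be languages on the same domain.*

1. *If Γ(Λ,Θ) is unobstructed, then for every ε > 0 a deterministic polynomial time algorithm finds an assignment of cost at most opt + ε for every partly dense instance.*
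2. *If it is obstructed and (H) holds, then for some ε > 0 no polynomial time algorithm always achieves (1+ε)opt + ε.*

**Theorem 2** *Let Γ be a language whose functions all have arity k ≥ 2, and consider dense instances with weights in [0,1].*

1. *If Γ is unobstructed, Dense VCSP(Γ) has a deterministic PTAS.*
2. *If Γ is obstructed and (H) holds, it has no PTAS.*

For twisted languages we prove both negative statements from P ≠ NP. For frustrated languages P ≠ NP suffices if one accepts the cut gap theorem of the preprints [O26, B26] (Fact D below).

The extreme cases Θ = ∅ and Λ = ∅ of Theorem 1 correspond to [TZ16] and to [AKK95, FK99], which we use. The second obstruction appears in neither, and it is not implied by the first. It arises in dense instances because one variable that cannot avoid a positive cost can impose a balance condition on all the others.

The main step of the algorithms is Lemma 8. For unobstructed languages, relaxing $I$ linearly and $Q$ multilinearly loses nothing, although the first relaxation calls for correlated rounding and the second for independent rounding. The proof moves along edges of a polytope, as in Tardella's edge-concavity [T89] and in pipage rounding [AS04]. Our cores adapt those of [HKP14, TZ16]. Exhaustive sampling and the division into large and small optima come from [AKK95, BK00, KS09]. The use of density to obtain lists goes back to Edwards [E86].

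Section 2 contains the definitions. Section 3 gives the reductions for obstructed languages, Section 4 the approximation schemes, and Section 5 some open questions.

## 2 Preliminaries

**Instances.** An instance on $n$ variables gives a rational weight $w\ge0$ to each constraint $f(v_1,\dots,v_r)$, where $f$ is in the language and the $v_i$ are distinct. Its cost under an assignment $x$ is $I(x)$. It is *smooth* if its r-ary constraints have weight at most $n^{-r}$, for every $r$. An instance of arity $k$ is *δ-dense* if all weights are at most 1 and the constraints containing any given variable weigh at least $\delta n^{k-1}$ in total.

**Dense VCSP(Γ)**
Input: A δ-dense instance $I$ over Γ.
Output: An assignment minimizing $I$.

**Partly Dense VCSP(Λ,Θ)**
Input: An instance $I$ over Λ and a smooth instance $Q$ over Θ, on the same variables.
Output: An assignment minimizing $I+Q$.

A PTAS for the first problem is a polynomial time (1+ε)-approximation for each fixed δ, ε > 0.

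**Fractional assignments.** A fractional assignment μ gives each variable a distribution on its values. Ordinary assignments are called *pure*. We evaluate a term at μ by drawing each *position* independently, even if a variable is repeated. Minima and minimizers refer to fractional assignments unless stated otherwise.

A sum of terms is *simple* if no term repeats a variable. It is then multilinear, so its minimizers are the product distributions supported on pure minimizers.

Any sum $J$ has a simple version $J^M$. Replace each variable $v$ by twins $(v,1),\dots,(v,M)$. Replace each term $f(v_1,\dots,v_r)$ by the average of $f((v_1,i_1),\dots,(v_r,i_r))$ over distinct $i_1,\dots,i_r$. If $\mu^x_v$ is the distribution of $x$ on the twins of $v$, then

$$\min J^M\le\min J,\qquad J^M(x)=J(\mu^x)+O(1/M).\tag{1}$$

For a simple sum $I$, let $\hat I(\mu)$ be obtained by charging each term its least expected cost over all joint distributions with the marginals μ. Minimizing $\hat I$ is the basic linear relaxation.

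**Known results.** We use four facts.

**Fact A** [FK99, AKK95]. *Fix a language and ε > 0. Given a smooth $Q$, one can compute in deterministic polynomial time a partition of the variables into O(1) classes and an instance $\tilde Q$ over the same language with $|Q(x)-\tilde Q(x)|\le\varepsilon$ for all x. A weight of $\tilde Q$ depends only on the function and the classes of its variables, and is zero if a class is repeated.*

This is weak regularity for the arrays of weights, followed by splitting the classes into small pieces and dropping the constraints that meet a piece twice. The search for an irregular box is a smooth integer program, so [AKK95] makes it deterministic. The value $\tilde Q(\mu)$ depends only on the *counts* $\sum_{v\in V_j}\mu_v(a)$, where $V_j$ is a class. Enumerating the integer counts gives the usual additive scheme for $Q$.

**Fact B** [TZ16, Theorems 4 and 5, Lemma 6; see also KTZ15]. *Let a language be closed under fixing arguments. Suppose every value is the only minimizer of some nonnegative combination of its unary functions. Then either $\min\hat I=\min I$ for all its instances, or some instance, with repeated variables allowed, has two variables on which the pure minimizers take exactly the pairs (a,b) and (b,a), with a ≠ b.*

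**Fact C** [K06; see also AMS11]. *For every ε > 0 there are constants d and $p_1>p_0$ and a randomized reduction from SAT running in time $2^{O(n^\varepsilon)}$. It outputs a set X and a distribution of d-tuples from X with uniform marginals. In the satisfiable case some half of X contains the tuple with probability at least $p_1$. Otherwise every half contains it with probability at most $p_0$.*

**Fact D** [B26, Lemma 3, derived from O26; both are preprints]. *For every integer h ≥ 1 there is a constant W for which the following cases are NP-hard to distinguish, on graphs with nonnegative edge weights of total at most W:*

- *some cut of weight at most 1 has at least a fraction 1/40000 of the vertices on each side;*
- *every cut with a fraction p of the vertices on one side has weight at least hp(1−p).*

**Cores.** Let Γ have arity $k\ge2$ and domain $D$. We scale its values to be integers, at most $F$. Let $D_0$ be the set of values occurring in a tuple on which some $f\in\Gamma$ vanishes. If $D_0=\emptyset$, every δ-dense instance has opt $\ge\delta n^k/k$ and Fact A gives a PTAS. We call such Γ unobstructed, and assume $D_0\ne\emptyset$ from now on.

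A *pattern* has *light* variables ranging over $D_0$ and *heavy* variables ranging over $D$. It is a finite nonnegative real combination of terms $f(v_1,\dots,v_k)$ with $f\in\Gamma$. Variables may be repeated, but at most one position of a term is heavy.

A pair $C\subseteq D_0$, $E\subseteq D$ is *sufficient* if every pattern has a minimizer whose light variables are supported in $C$ and whose heavy variables are supported in $E$. Fix an inclusion-minimal sufficient pair $(C,E)$, the *core*. We call such minimizers *core minimizers*.

We also use values as variables, taking a light copy of each light value and a heavy copy of each heavy value. For a pattern $J$ and a fractional assignment μ put

$$J[\mu](\nu)=J(\mu\nu),\qquad(\mu\nu)_v=\sum_a\mu_v(a)\,\nu_a .$$

Expanding the terms shows that $J[\mu]$ is a pattern on these copies. If μ minimizes $J$, the identity assignment minimizes $J[\mu]$. An *automorphism* is a pair of permutations, of $C$ and of $E$, that preserves the value of every term on $C\sqcup E$.

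**Obstructions.** A *section* is a function on $C^r$ obtained from some $f\in\Gamma$ by fixing $k-r$ arguments. The fixed values lie in $C$, except that one may lie in $E$. The section is *plain* if all of them lie in $C$. A *list* is a nonempty zero set of a plain unary section.

A *formula* has variables that each range over a list. It is a finite nonnegative real combination of plain sections and unary sections, with repeated variables allowed.

Let $a\ne b$ and $c\ne d$. There is a *link* $(a,b)\sim(c,d)$ if some formula has two variables $u,v$ for which the pairs $(\mu_u,\mu_v)$, over all minimizers μ, are exactly the pure pairs $(a,c)$ and $(b,d)$.

- Γ is **twisted** if there is a link $(a,b)\sim(b,a)$.
- Γ is **frustrated** if there are a link $(a,b)\sim(c,d)$ and a binary section $g$ with
$$g(a,c)+g(b,d)>g(a,d)+g(b,c).\tag{2}$$

Fragile languages have only one-element lists, so they are unobstructed.

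**Lemma 3**

1. *Every $c\in C$ is the only minimizer in C of some nonnegative combination $\varphi_c$ of unary sections.*
2. *There is a pattern K on $C\sqcup E$ that is minimized by the identity and whose core minimizers are all automorphisms.*

**Proof:** By minimality, each element of $C\sqcup E$ has a pattern all of whose core minimizers use it, on a variable of the matching kind. By (1) we may take these patterns simple. Let $J$ be their disjoint sum.

1. Take a pure core minimizer of $J$ with the fewest light variables equal to $c$. Changing one of them to another value of $C$ strictly increases $J$. The terms containing this variable, with the other variables fixed, give $\varphi_c$. Its coefficients may be made rational.

2. Call a pattern on $C\sqcup E$ *rigid* if the identity minimizes it and all its core minimizers are pairs of permutations. Let $x$ be a pure core minimizer of $J$. We claim that $J[x]$ is rigid. Let ν be a core minimizer of $J[x]$, and choose $\pi(a)$ in the support of $\nu_a$ for each $a$. Since $J$ is simple, $\pi\circ x$ minimizes $J$, so π is onto and hence bijective. Two bijections cannot differ in exactly one place, so ν is pure.

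Choose a rigid $K$ whose set $\mathcal G$ of core minimizers is as small as possible. Suppose a term $t$ is not constant on $\mathcal G$, and let $\mathcal G_0\subsetneq\mathcal G$ be the set where it is least. As $\theta\downarrow0$, the core minimizers of $K+\theta t$ accumulate only at $\mathcal G_0$. Take a small θ and such a minimizer μ, close to some $\pi\in\mathcal G_0$. Put $K'=K+(K+\theta t)[\mu]$.

The identity minimizes both summands. So every core minimizer ν of $K'$ lies in $\mathcal G$, and $\mu\nu$ minimizes $K+\theta t$. Thus $\mu\nu$ is close both to $\mathcal G_0$ and to the pure assignment $\nu\circ\pi$, which forces $\nu\circ\pi\in\mathcal G_0$. Hence $K'$ is rigid with at most $|\mathcal G_0|$ core minimizers, a contradiction. Every term is therefore constant on $\mathcal G$, which contains the identity. □

**Lemma 4** *One can compute a core and decide whether Γ is twisted or frustrated.*

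**Proof:** By the construction of $J[\mu]$, sufficiency need only be tested on patterns with the variables $D_0\sqcup D$.

Suppose a formula witnesses a link at $u,v$, with minimizers $\mu^0$ and $\mu^1$ for the two pairs. For every other variable $w$, with list $L$, substitute
$$\mu_w=\sum_{p,q\in L}\mu^0_w(p)\,\mu^1_w(q)\,\nu_{L,p,q},$$
where $(L,p,q)$ is a new variable with list $L$. The result is a formula with boundedly many variables. It witnesses the same link, since the choices $\nu_{L,p,q}=p$ and $\nu_{L,p,q}=q$ recover $\mu^0$ and $\mu^1$.

Sufficiency and the existence of a link are thus first-order statements about the reals, and are decidable [T51]. □

**The language Γ(Λ,Θ).** Let Λ and Θ have domain $A$. Put $D=A\cup\{*\}$, let $k\ge2$ exceed all their arities, and let $Z$ exceed $1+g$ for all $g\in\Theta$, with $Z>0$. The language consists of the following functions.

- For each r-ary $f\in\Lambda$, and for $f=0$: the function $f^\circ(a_1,\dots,a_k)$ equals $f(a_1,\dots,a_r)$ if no argument is $*$, and $Z$ otherwise.
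- For each r-ary $g\in\Theta$: the function $g^*(a_1,\dots,a_k)$ equals $1+g(a_2,\dots,a_{r+1})$ if $a_1$ is the only argument equal to $*$, and $Z$ otherwise.

Here $D_0=A$.

**Examples.** Let $A=\{0,1\}$, let $\Lambda=\{[a\ne b],[a=0],[a=1]\}$ be the language of minimum cut, and let $\Theta=\{[a=b]\}$. Then $C=A$ and $*\in E$. Formulas are submodular on the cube of fractional assignments, so there is no twist. But the link $(0,1)\sim(0,1)$ and the section $1+[a=b]$ satisfy (2). So a ternary language on three values can be frustrated without being twisted.

Now let $A=\{0,1\}^2$, with elements $a=(a',a'')$. Let Λ consist of the cut language on each coordinate, and let $\Theta=\{[a'=b''],[a'\ne b'']\}$. A formula splits into two independent submodular parts. A link therefore changes one coordinate only, the same for both variables and in the same direction, so this pair is unobstructed. It describes two arbitrary minimum cut problems coupled by a Gale–Berlekamp game, which is NP-hard to solve exactly [RV08].

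## 3 Reductions for obstructed languages

We first simulate formulas by dense instances. All real constants below are independent of the input, and they occur in sums of bounded total weight. Fixed rational approximations therefore cause an arbitrarily small additive error, which we ignore.

An *extended formula* may also contain non-plain sections of arity at most two. It is *λ-bounded* if its total weight is at most λ and there is a given set $Y$ of variables such that every non-plain binary term lies in $Y$ and has weight at most $\lambda/|Y|^2$.

**Lemma 5** *Suppose Dense VCSP(Γ) has a PTAS. For all fixed λ, η > 0, the minimum of a λ-bounded extended formula G can be estimated within η in polynomial time.*

**Proof:** It is enough to achieve error 3η. Let $G$ have $N$ variables, which we regard as light. Write $\tilde c$ and $\tilde e$ for the light and heavy variables of $K$.

*Removing constants and lists.* Replace each fixed argument in $G$ by the corresponding variable of $K$, using $\tilde e$ for a value $e\notin C$. For every $e\in E$ add one term $f(\tilde e,\tilde c,\dots,\tilde c)$ of weight 1. This amounts to adding a known constant to $G$, and we increase λ accordingly. Call the resulting pattern $G'$. In the same way, turn the section defining the list $L_v$ of $v$ into a term $z_v$. Put

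$$R=BK+G',\qquad R^+=R+2k\lambda F\sum_v z_v,\qquad \tau=B\min K+\min G .$$

We claim that $\min R^+\ge\tau-\eta$ for a large constant $B$.

The identity together with a minimizer of $G$ gives $\min R^+\le\tau$. So a core minimizer μ of $R^+$ has $K(\mu)\le\min K+\lambda F/B$. By compactness, μ is within total variation ζ of an automorphism on every variable of $K$, where $\zeta\to0$ as $B\to\infty$. Relabelling all values by its inverse, we may assume that this automorphism is the identity. For small ζ,

$$G'(\mu)\ge G(\mu)-k\zeta\lambda F,\qquad z_v(\mu)\ge\tfrac12\,\mu_v(C\setminus L_v).$$

Moving the mass $\mu_v(C\setminus L_v)$ into $L_v$ changes $G$ by at most $k\lambda F\mu_v(C\setminus L_v)$, which the term $z_v$ pays for. The claim follows.

*The dense instance.* Let $\omega_v$ be the weight of the unary terms on $v$, and put

$$m_v=\tfrac13\left(\frac{[v\in Y]}{|Y|}+\frac{\omega_v}{\lambda}+\frac1N\right),$$

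omitting the first summand if $Y$ is empty. Then $\sum_v m_v\le1$. The weight of each non-plain term is at most a constant times the product of the $m_v$ over its positions.

For each $c\in C$ choose a zero tuple of some function that contains $c$. Let $z_c$ be the term with this function, with $\tilde c$ in a position of $c$ and new light variables in the other positions.

Let $m$ be a large constant multiple of $N^k$. Make $\lceil m\,m_v\rceil$ copies of each variable $v$ of $G$, $m$ copies of every other light variable, and one copy of each $\tilde e$. There are $\Theta(m)$ copies. We impose two kinds of constraints.

- Each $z_v$ and each $z_c$ is applied with weight 1/2 to all corresponding tuples of distinct copies.
- A term of $R$ of weight $w$ is spread evenly over its tuples of distinct copies, with total weight $wW$. Here $W=\kappa m^{k-1}$ and κ is a small constant.

A constraint of the second kind has weight $O(\kappa)$ if it contains a heavy variable, by the choice of $m_v$. Otherwise it has weight $O(N^k/m)$. So all weights are at most 1. Every light copy lies in $\Omega(m^{k-1})$ constraints of the first kind, and every heavy copy carries weight at least $W$. The instance is therefore δ-dense for a constant δ.

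*Its optimum.* Give the copies of $\tilde c$ and $\tilde e$ the values $c$ and $e$, and complete the chosen zero tuples. Assign the copies of each $v$ within $L_v$, in proportions approximating a minimizer of $G$. Constraints of the first kind then cost nothing, so $\mathrm{opt}\le W(\tau+\eta)=O(m^{k-1})$.

Conversely, take an optimal assignment. A light copy with a value outside $D_0$ pays in all its constraints, so there are $O(1)$ such copies. Let μ be the empirical distributions after moving these copies into $D_0$. The constraints coming from a term $t$ had average cost $t(\mu)+O(N/m)$.

The term $z_v$ has $\Omega(m^k/N)$ constraints, of total cost $O(m^{k-1})$, so $z_v(\mu)=O(N/m)$. Hence

$$\mathrm{opt}/W\ge R^+(\mu)-O(N^2/m)\ge\tau-2\eta .$$

As τ is bounded, the PTAS determines $\mathrm{opt}/W$ within η, and so $\min G$ within 3η. □

Consider now the polynomials on $s\in\{0,1\}^N$ of the form

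$$\Phi(s)=-\sum_{i\ne j}w_{ij}s_is_j+\sum_i l_is_i+\beta\,\bar s^{\,2},\qquad \sum|w_{ij}|+\sum|l_i|+\beta\le\lambda,\tag{3}$$

where $\beta\ge0$ and $\bar s$ is the average of $s$ over a given set $X$ of indices.

**Lemma 6** *Suppose Dense VCSP(Γ) has a PTAS, and fix λ, η > 0. Then $\min\Phi$ can be estimated within η in polynomial time in each of these cases:*

1. *Γ is twisted and β = 0;*
2. *Γ is frustrated and all $w_{ij}\ge0$.*

**Proof:** Let $J$ witness the relevant link $(a,b)\sim(c,d)$ at $u,v$. For distributions $\mu_u,\mu_v$ on $C$, let $\ell(\mu_u,\mu_v)$ be the minimum of $J$ over its other variables, less $\min J$. This function is Lipschitz. On the lists of $u$ and $v$ it is nonnegative and vanishes only at $(a,c)$ and $(b,d)$. Up to a constant, a term $\ell$ can be inserted in a formula by a copy of $J$ with new inner variables.

For each $i$ take variables $u_i,v_i$ with the lists of $u,v$. Encode $s_i=0$ by $(a,c)$ and $s_i=1$ by $(b,d)$. Put $\kappa=\ell(a,d)+\ell(b,c)>0$. On encodings, up to affine functions of $s$:

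- $\ell(u_i,v_j)$ equals $-\kappa s_is_j$;
- in case 1, $\ell(u_i,u_j)$ equals $+\kappa s_is_j$;
- in case 2, $g(u_i,v_j)$ is a positive multiple of $s_is_j$, by (2).

Moreover $\varphi_a(u_i)$ strictly increases with $s_i$ and $\varphi_b(u_i)$ strictly decreases. So a nonnegative combination $G_0$ of these terms, of total weight $O(\lambda)$, agrees on encodings with Φ plus a known constant. The section $g$ is used only for $i,j\in X$, with weight $O(\lambda/|X|^2)$.

Let $\omega_i$ be the weight of the terms of $G_0$ involving $u_i$ or $v_i$, and let $L_0$ be a Lipschitz constant for the functions used. Let $d_i$ be the distance from $(\mu_{u_i},\mu_{v_i})$ to the nearer encoding. By compactness there is a constant $B$ with $B\,\ell(u_i,v_i)\ge L_0d_i-\eta$ on the lists. Put

$$G=G_0+B\sum_i\omega_i\,\ell(u_i,v_i).$$

Moving all pairs to their nearer encodings increases $G$ by at most $\eta\sum_i\omega_i=O(\lambda\eta)$. Thus $\min G$ determines $\min\Phi$ within $O(\lambda\eta)$. As $G$ is $O(1)$-bounded, Lemma 5 applies, and it remains to rescale η. □

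**Proof of Theorem 2(2):** Suppose there is a PTAS.

If Γ is twisted, let Φ be minus the average of $s_i+s_j-2s_is_j$ over the edges of a graph. Lemma 6 estimates the value of Max Cut arbitrarily well, so P = NP [H01].

If Γ is frustrated, take the output of Fact C. Use a bit $s_i$ for each $i\in X$ and a bit $t_T$ for each tuple $T$. The polynomial

$$\mathbb E_T\Big[t_T\Big(d-1-\sum_{i\in T}s_i\Big)\Big]+\beta\big(\bar s-\tfrac12\big)^2$$

has the form (3), up to a constant, with $w\ge0$. Minimizing over $t$ turns the expectation into $-\Pr[T\subseteq\{i:s_i=1\}]$.

In the satisfiable case the minimum is at most $-p_1$. Otherwise, since the marginals are uniform, every value is at least

$$-p_0-d\,|\bar s-\tfrac12|+\beta(\bar s-\tfrac12)^2\ \ge\ -p_0-d^2/(4\beta).$$

For a large constant β, Lemma 6 separates the two cases. This holds for every ε in Fact C, contradicting (H).

Alternatively, use Fact D with $h=10^5$ and $\Phi(s)=\mathrm{cut}(s)-h\bar s(1-\bar s)$. Again $w\ge0$. The minimum is below −1 in the first case and is 0 in the second, so P = NP. □

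## 4 Approximation schemes for unobstructed languages

We first treat partly dense instances with lists. We then reduce dense instances to these, and finally deduce Theorem 1.

### 4.1 Instances with lists

**Theorem 7** *Let Γ be unobstructed and fix ε > 0. Given a simple formula I with rational weights and a smooth instance Q of sections on the same variables, one can find in deterministic polynomial time an assignment within the lists of cost at most $\min(I+Q)+\varepsilon$. If Q = 0, the assignment is optimal.*

The algorithm is as follows.

1. Compute $\tilde Q$ by Fact A, with error ε/2. If $Q=0$, take $\tilde Q=0$.
2. For each vector σ of integer counts, minimize $\hat I(\mu)$ over the μ with counts σ, and add $\tilde Q(\sigma)$. Keep the least result.
3. Fix the variables one at a time, each to a value that leaves the result of step 2 unchanged.

Step 2 solves polynomially many linear programs. Its correctness rests on the next lemma, which does not require smoothness.

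**Lemma 8** *Let Γ be unobstructed, I a simple formula, and Q a simple nonnegative combination of sections. For every fractional assignment μ within the lists there is a pure x within the lists such that*
$$I(x)+Q(x)\le\hat I(\mu)+Q(\mu).$$

**Proof:** *The case Q = 0.* Fix a large $M$. Let $A_M$ be the product of the sets $L$ over all pairs $(L,i)$, where $L$ is a list and $i\le M$. Consider the language on $A_M$ of all functions

$$(\alpha_1,\dots,\alpha_r)\mapsto g\big(\alpha_1[L_1,i_1],\dots,\alpha_r[L_r,i_r]\big),$$

where $g$ is a plain or unary section and $i_1,\dots,i_r$ are distinct. With constant functions added, it satisfies the hypotheses of Fact B by Lemma 3(1).

Read coordinate by coordinate, each of its instances is a simple formula, even if it repeats variables. Suppose the second alternative of Fact B held. A coordinate in which the two values differ would then give a link $(a,b)\sim(b,a)$. Since Γ is not twisted, the relaxation is exact for this language.

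Now $I^M$ is one of its instances, with the twins of $v$ as the coordinates $(L_v,i)$ of one variable. Giving all twins a common value shows that its relaxation has value at most $\hat I(\mu)$. By (1), $\hat I(\mu)\ge\min I^M\ge\min I-O(1/M)$. Let $M\to\infty$. Real weights follow by continuity.

*A polytope.* Let $p(\nu)$ be the vector of the numbers $u(\nu_v)$, over all variables $v$ and unary sections $u$. As a function of one $\nu_v$, the sum $Q$ is a constant plus a nonnegative combination of unary sections. Changing one variable at a time gives

$$p(\nu)\le p(\nu')\ \Longrightarrow\ Q(\nu)\le Q(\nu').\tag{4}$$

Let Π be the convex hull of the points $(I(x),p(x))$ over pure $x$. Distinct assignments give distinct vertices of Π, because $x$ is the only pure minimizer of $\sum_v\varphi_{x_v}(v)$, which is a linear function of $p$.

A linear functional $h\ge0$ corresponds to the simple formula $J_h=h_0I+\sum h_{v,u}\,u(v)$. The first case gives

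$$h\cdot(\hat I(\mu),p(\mu))=\hat J_h(\mu)\ge\min_\Pi h .$$

By separation from the sum of Π and the nonnegative orthant, Π contains a point that is coordinatewise at most $(\hat I(\mu),p(\mu))$.

Every point of Π has the form $(z,p(\nu))$, where ν gives the marginals of a distribution on pure assignments. By (4), $\Psi(z,p(\nu))=z+Q(\nu)$ is well defined and nondecreasing. Hence $\min_\Pi\Psi\le\hat I(\mu)+Q(\mu)$. It remains to show that a vertex minimizes Ψ.

*Moving along an edge.* The minimizers of Ψ form a compact set. Among those with the least sum of coordinates, let $q$ have the greatest Euclidean norm. No other point of Π is coordinatewise at most $q$. So $q$ solves the linear program $\min\{\mathbf 1\cdot q':q'\in\Pi,\ q'\le q\}$. By duality, $q$ minimizes over Π a functional $h\ge\mathbf 1$.

Suppose $q$ is not a vertex. Let $\mathcal F$ be the smallest face containing $q$, and choose an edge of $\mathcal F$. This edge is the set of minimizers over Π of some functional $h'$. It also minimizes $h$. For small θ > 0 it is therefore the set of minimizers of the *positive* functional $h+\theta h'$.

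So the formula $J_{h+\theta h'}$ has exactly two pure minimizers $x$ and $y$, the ends of the edge. It follows that

$$(x_u,y_u)\sim(x_v,y_v)\quad\text{for all distinct }u,v\text{ at which }x\text{ and }y\text{ differ.}$$

Write $q$ as a combination of all vertices of $\mathcal F$ with positive coefficients. For small $|t|$, move mass $t$ from $x$ to $y$, obtaining a point $q_t\in\Pi$ and marginals $\nu_t$. Since $Q$ is simple, the second derivative of $Q(\nu_t)$ is a nonnegative combination of the numbers

$$g(x_u,x_v)+g(y_u,y_v)-g(x_u,y_v)-g(y_u,x_v),$$

with $g$ a binary section and $u,v$ as above. None of them is positive, because Γ is not frustrated.

So $\Psi(q_t)$ is concave in $t$. It is minimal at $t=0$, hence constant. The sum of coordinates is then affine in $t$ and minimal at 0, so it is constant too. But the squared norm is strictly convex and cannot be maximal at $t=0$. This contradiction shows that $q$ is a vertex. □

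**Proof of Theorem 7:** The result of step 2 is at most $\min(I+\tilde Q)$, since a pure minimizer has integer counts. By Lemma 8 it is also at least this minimum. The same holds after values are substituted for some variables, so step 3 finds a minimizer of $I+\tilde Q$. Fact A gives the error bound. □

### 4.2 Dense VCSP(Γ)

We now prove Theorem 2(1). Let $I$ be δ-dense, and let θ > 0 be a small constant. In this subsection the constants in $O(\cdot)$ depend only on Γ and δ. We return the best assignment found by two algorithms, and show that it costs at most $(1+O(\theta))\,\mathrm{opt}$.

1\. **First algorithm** (for $\mathrm{opt}>\theta^3n^k$)

Use Fact A to obtain an additive error $\theta^4n^k$.

2\. **Second algorithm** (for $\mathrm{opt}\le\theta^3n^k$)

A *type* $t$ consists of a function of Γ, a position, and values in $C$ for the other positions. It defines a plain unary section. For an assignment $x$ define:

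- $b_v(a)$, the cost of the constraints containing $v$ when $x_v$ is changed to $a$, divided by $n^{k-1}$;
- $N_v(t)$, the weight of the constraints that have type $t$ at $v$ under $x$, divided by $n^{k-1}$.

Each of these is an average of bounded quantities over $(k-1)$-tuples of variables. With positive probability, the values of $x$ on $O(\theta^{-4}\log n)$ random tuples give estimates $\hat b,\hat N$ of all of them within $\theta^2$. As in [AKK95], expander walks [G98] provide polynomially many samples, one of which succeeds. For every such sample and every assignment to it, do the following.

1. For each $v$, choose a type maximizing $\hat N_v$, and let $L_v$ be the zero set of its section.
2. Let $H=\{v:\hat b_v(a)\ge\theta\text{ for all }a\in C\}$. Let $y_v$ minimize $\hat b_v$ over $C\cup E$ if $v\in H$, and over $C$ otherwise. Abandon the run if $L_v=\emptyset$ for some $v\notin H$.
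3. Fix the variables of $H$ to $y$ and restrict the others to their lists. Write the cost as $I_0+I_1+I_2$, according to whether a constraint has no, one, or several variables in $H$. Minimize $I_0+I_1$ within $\theta^2|H|n^{k-1}$.

Step 3 is an application of Theorem 7. Indeed, $I_0$ is a simple formula, and $I_1$ consists of $(k-1)$-ary sections of weight $O(|H|)$. If $H\ne\emptyset$, it becomes smooth after division by a constant times $|H|n^{k-1}$.

The next lemma concerns only steps 1 and 2, and holds for obstructed languages too.

**Lemma 9** *If $\mathrm{opt}\le\theta^3n^k$, then in some run $|H|n^{k-1}=O(\mathrm{opt}/\theta)$, and some assignment that agrees with y on H and respects the other lists costs at most $(1+O(\theta))\,\mathrm{opt}$.*

**Proof:** Put $\rho=\mathrm{opt}/n^{k-1}$, so that $\rho^2n^{k-2}\le\theta^3\,\mathrm{opt}$. The constraints with at least two variables in a set $S$ weigh $O(|S|^2n^{k-2})$.

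Let $H_0$ be the set of variables that an optimal assignment places outside $D_0$. They pay in all their constraints, so $|H_0|\le k\rho/\delta$. Declare them heavy and the others light, and delete the constraints with several heavy variables. This leaves a simple pattern of minimum at most opt. Let $x$ be a pure core minimizer of it. Then

$$I(x)\le(1+O(\theta^3))\,\mathrm{opt},\qquad\sum_vb_v(x_v)\le2k\rho.\tag{5}$$

Consider a run whose estimates are accurate for this $x$.

The constraints containing $v$ and another variable from $H_0$ weigh $O(\theta^3n^{k-1})$. Hence $\sum_tN_v(t)\ge\delta/2$. Let γ be δ/4 divided by the number of types, and assume $2\theta<\min(\gamma,1)$. The type chosen for $v$ has $N_v(t)\ge2\gamma-2\theta^2\ge\gamma$. Therefore

$$b_v(a)\ge\gamma\quad\text{for all }a\in C\setminus L_v.\tag{6}$$

For $v\notin H$ we have $b_v(y_v)\le2\theta<\gamma$, so $y_v\in L_v$ and the run is not abandoned.

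For $v\in H\setminus H_0$ we have $b_v(x_v)\ge\theta/2$, so (5) gives $|H|=O(\rho/\theta)$. Let $H'=\{v\notin H:x_v\notin L_v\}$. By (5) and (6), $|H'|\le|H_0|+2k\rho/\gamma=O(\rho)$.

Change $x$ to $y$ on $S=H\cup H'$. The new assignment has the required form. Its cost exceeds $I(x)$ by at most

$$n^{k-1}\sum_{v\in S}\big(b_v(y_v)-b_v(x_v)\big)+O(|S|^2n^{k-2}).$$

The summand is at most $2\theta^2$ on $H$ and at most $2\theta$ on $H'$. So the excess is at most

$$n^{k-1}\big(2\theta^2|H|+2\theta|H'|\big)+O(\rho^2n^{k-2}/\theta^2)=O(\theta)\,\mathrm{opt}.\qquad\square$$

In this run, the error $\theta^2|H|n^{k-1}$ of step 3 is $O(\theta)\,\mathrm{opt}$. The neglected part satisfies $0\le I_2\le O(|H|^2n^{k-2})=O(\theta)\,\mathrm{opt}$. Taking θ to be a small multiple of ε completes the proof of Theorem 2. □

### 4.3 Partly Dense VCSP(Λ,Θ)

**Proof of Theorem 1:** Let $\Gamma=\Gamma(\Lambda,\Theta)$.

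1. Turn $I+Q$ into a simple pattern by replacing each $f$ by $f^\circ$ and each $g$ by $g^*$. Put one common heavy variable in the first position of all terms $g^*$, and new light variables in the unused positions.

If $Q$ has a constraint of positive weight, every minimizer gives the heavy variable the value $*$, and so $*\in E$. With this value the pattern equals $I+Q$ plus a constant. By sufficiency, $I+Q$ has an optimal assignment with values in $C$.

The set $C$ is a list, being the zero set of a section of $0^\circ$. On $C$, each $f\in\Lambda$ is a plain section, and $1+g$ is a section for each $g$ used in $Q$. After scaling by a constant, Theorem 7 gives the scheme.

2. Suppose that $(1+\varepsilon)\,\mathrm{opt}+\varepsilon$ can be achieved for every ε. We obtain a PTAS for Dense VCSP(Γ) by replacing step 3 of the second algorithm.

Fix to $*$ the variables $v\in H$ with $y_v=*$, and let all others range over $A$. The assignment of Lemma 9 is still allowed. The cost becomes a nonnegative constant plus $I'+Q'$, where $I'$ is over Λ and $Q'$ is over Θ. The r-ary constraints of $Q'$ have weight $O(|H|n^{k-1-r})$.

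If $H\ne\emptyset$, divide by a constant times $|H|n^{k-1}$ to make $Q'$ smooth, and run the assumed algorithm with $\varepsilon=\theta^2$. By Lemma 9 the result costs at most $(1+O(\theta))\,\mathrm{opt}$.

If $H=\emptyset$, then $Q'=0$. Scale $I'$ so that every positive cost is at least 1. The assumed algorithm, run with $\varepsilon=\theta$, is then a $(1+2\theta)$-approximation.

This PTAS contradicts Section 3, under the assumptions stated there. □

## 5 Conclusions

Under (H), twists and frustrations are the only obstacles to approximation schemes for dense and partly dense finite-valued instances. When both are absent, the dense part is concave along every edge that the linear relaxation can expose, and the two kinds of rounding can be done at once.

Several questions remain. We do not allow infinite costs, so the class MIN ONES discussed in [BK00] is not covered. Theorem 2 assumes a single arity. Our exponents depend on ε, whereas fragile problems have linear time schemes [KS09]. We also do not determine the best approximation ratio for obstructed languages.
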